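# The competing risks Cox model under two-stage missingness of the cause of failure: a sharp threshold for the auxiliary case covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

When the disease subtype is missing for some cases, an analysis that uses an auxiliary case covariate, such as tumor location, usually starts with a choice. Missingness is taken to depend either on the auxiliary covariate or on the subtype itself. We show when this choice is unnecessary. We let the probability of observing the subtype be the product of one unknown positive function of each kind, both depending freely on time and risk factors. The auxiliary covariate is assumed independent of time and risk factors given the subtype.

For two subtypes, the subtype-specific hazard ratios are then nonparametrically identified whenever the subtype odds take at least three distinct values across the auxiliary levels. With only two values, a missing-at-random law and a not missing-at-random law with different hazard ratios can produce the same data. For $K\ge3$ subtypes and almost every table of auxiliary–subtype odds ratios, $4K-6$ levels identify the hazard ratios of every law, and no smaller number has this property.

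Under the Cox model with unspecified baseline hazards, we give an estimator that is uniformly root-$n$ consistent, including at and near the hypothesis of no etiologic heterogeneity, and asymptotically normal away from it. These properties need boundedness and nondegeneracy conditions and a suitable root-$n$ estimator of the odds ratios, which we construct under a smoothness condition.

## 1 Introduction

A risk factor may act differently on different molecular subtypes of one disease. Cohort studies examine such etiologic heterogeneity by treating the subtypes as competing risks and comparing their hazard ratios. The subtype, however, is known only when tumor tissue is retrieved and the assay succeeds. In the colorectal cancer data of Nevo, Nishihara, Ogino and Wang (2016), microsatellite instability status was missing for 66% of the cases.

Most methods for this problem assume that the subtype is missing at random (MAR). They include estimating equations (Goetghebeur and Ryan, 1995), multiple imputation (Lu and Tsiatis, 2001), augmented weighting (Gao and Tsiatis, 2005) and pseudo-likelihood (Bakoyannis, Zhang and Yiannoutsos, 2020). For subtypes that are not missing at random (NMAR), the main tool is sensitivity analysis (Moreno-Betancur, Rey and Latouche, 2015; Bakoyannis et al., 2025).

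Nevo et al. (2016) proposed two likelihoods. The first assumes MAR given an auxiliary covariate $Q$ that is recorded for all cases. The second lets missingness depend on the subtype through a parametric model. In their simulations with time- and covariate-dependent missingness, each likelihood was biased in the scenario designed for the other. An investigator who does not know which scenario holds needs a method that is valid in both.

The same choice arises in the wider literature. If missingness depends on the subtype but not on $Q$, then $Q$ is a shadow variable, and identification follows from a completeness condition (d'Haultfœuille, 2010; Miao et al., 2015). The additive nonignorable model of Hirano, Imbens, Ridder and Rubin (2001) contains both mechanisms. It is identified by a refreshment sample, which here would be a representative sample of subtyped tumors. Its multiplicative analogue is known in machine learning as factorizable joint shift (He et al., 2022), and Tasche (2022) showed that it is not identified without further information. Latent class arguments dispense with observed subtypes, but use three conditionally independent variables (Hui and Walter, 1980; Allman, Matias and Rhodes, 2009).

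We adopt the multiplicative model and show that the cohort's own event times and risk factors can replace the refreshment sample. The extra assumption is that $Q$ is independent of them given the subtype. Nevo et al. (2016) assumed this in their data analysis, where they reduced the three tumor locations to two. That reduction turns out to matter. For two subtypes, three locations with distinct subtype odds identify all hazard ratios, with no model for the hazards or for either missingness factor, while two locations do not. We find the corresponding number of levels for every $K$. The identification is also stable as the subtypes' hazard ratios merge, which is the situation of interest when heterogeneity is in question.

Section 2 sets out the model. Section 3 proves identification, and Section 4 determines how many levels are needed. Section 5 treats estimation under the Cox model. A numerical example and a discussion follow in Sections 6 and 7. The longer proofs are in the appendices.

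## 2 Models and notations

Let $\tilde T$ be the time to diagnosis, $Y\in\{1,\dots,K\}$ the subtype, and $X\in\mathbb R^p$ a vector of time-fixed risk factors. Each case has an auxiliary covariate $Q\in\{1,\dots,d\}$ and an indicator $O$ that its subtype is observed. We take $K,d\ge2$.

The censoring time $C\le\tau$ is independent of $(\tilde T,Y,Q,O)$ given $X$. Put $T=\min(\tilde T,C)$, $\delta=I\{\tilde T\le C\}$, $\xi(t)=I\{T\ge t\}$ and $W=(T,X)$. The data are $n$ independent copies of $(T,\delta,X,\delta Q,\delta O,\delta OY)$.

The subtype-specific hazards $\lambda_k(t\mid x)$ are assumed positive. They are otherwise unrestricted, except where we invoke the Cox model
$$
\lambda_k(t\mid x)=\lambda_{0k}(t)\exp(\beta_k^Tx),\qquad k=1,\dots,K, \tag{1}
$$
in which all $K$ baseline hazards are unspecified.

Write $\pi(w,q,k)=P(O=1\mid\delta=1,W=w,Q=q,Y=k)$. We make two assumptions.

**(A1)** $P(Q=q\mid\delta=1,Y=k,W=w)=\nu_k(q)>0$ does not depend on $w$.

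**(A2)** On a known set $\mathcal W_0$ with $P(\delta=1,W\in\mathcal W_0)>0$,
$$
\pi(w,q,k)=\pi_1(w,q)\,\pi_2(w,k)>0
$$
for unknown functions $\pi_1$ and $\pi_2$. Outside $\mathcal W_0$, $\pi$ is arbitrary.

We call (A2) *two-stage missingness*. It holds if tissue is retrieved with a probability that depends on the tumor location, and the assay then succeeds with a probability that depends on the subtype. Both stages may depend on time and risk factors. The case $\pi_2=1$ is the assumption MAR$_{T,X,Q}$ of Nevo et al. (2016). The case $\pi_1=1$ contains the NMAR scenario of their simulations.

Define the odds ratios
$$
R_{qk}=\frac{\nu_k(q)\,\nu_1(1)}{\nu_1(q)\,\nu_k(1)},
$$
and let $R_q\in\mathbb R^K$ be the $q$th row of $R$. An *odds ratio matrix* is any positive $d\times K$ matrix whose first row and first column consist of ones. With $\mu_k=P(Y=k\mid\delta=1,Q=1)$, Bayes' rule gives
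$$
P(Y=k\mid\delta=1,Q=q)=M_{qk}(R,\mu):=\frac{R_{qk}\mu_k}{R_q^T\mu}.
$$

Let $F_k$ be the law of $W$ among cases of subtype $k$, and let $G_q$ be its law among cases with $Q=q$. Under (A1),
$$
G_q=\sum_{k=1}^K M_{qk}(R,\mu)\,F_k,\qquad q=1,\dots,d. \tag{2}
$$
The left side is observable, since it does not involve the subtype.

We call $R$ *ambiguous* if
$$
M(R,\mu)\theta=M(R,\mu')\theta' \tag{3}
$$
for some positive probability vectors $\mu,\mu'$ and some $\theta\ne\theta'$ in $\mathbb R^K$. We also define
$$
\kappa(R)=\min\Big\{\max_q|R_q^TSR_q|:\ S=S^T\in\mathbb R^{K\times K},\ \operatorname{rank}S\le4,\ \|S\|_\infty=1\Big\}.
$$
Throughout, $\|\cdot\|_\infty$ is the largest absolute entry and $|\cdot|$ is the Euclidean norm. Thus $\kappa(R)>0$ means that no nonzero quadratic form of rank at most four vanishes on all rows of $R$.

## 3 Identification under two-stage missingness

The subtyped cases determine $R$, by the classical invariance of an odds ratio under multiplicative selection (Kleinbaum, Morgenstern and Kupper, 1981). To see this, let $h_{qk}(w)$ be the density of $P(\delta=1,O=1,Q=q,Y=k,W\in dw)$ with respect to a common dominating measure. On $\mathcal W_0$ it equals $\pi_1(w,q)\pi_2(w,k)\nu_k(q)\lambda_k(t\mid x)$ times a function of $w$ alone. Hence, for almost every case with $W=w\in\mathcal W_0$,
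$$
\frac{h_{qk}(w)\,h_{11}(w)}{h_{q1}(w)\,h_{1k}(w)}=R_{qk}. \tag{4}
$$

The subtyped cases alone do not determine $\mu$, because they may over-represent any subtype. So (2) is a mixture with unknown components and partly unknown weights. The next lemma shows that the components can nevertheless be recovered, with a constant that does not depend on how far apart they are.

**Lemma 1.** *Suppose $\kappa(R)>0$. For positive probability vectors $\mu,\mu'$ and any $\theta,\theta'\in\mathbb R^K$, put*
$$
\varepsilon=\frac{\|R\|_\infty^2}{\kappa(R)}\,\big\|M(R,\mu)\theta-M(R,\mu')\theta'\big\|_\infty .
$$
*Then, for all $k$ and $l$,*
$$
\mu_k\mu_k'\,|\theta_k-\theta_k'|\le\varepsilon, \tag{5}
$$
$$
|\theta_k-\theta_l|\,|\mu_k\mu_l'-\mu_l\mu_k'|\le\Big(2+\frac{\mu_k}{\mu_l}+\frac{\mu_l}{\mu_k}\Big)\varepsilon. \tag{6}
$$
*In particular, $R$ is not ambiguous.*

*Proof.* Let $v_k=\mu_k\theta_k$ and $v_k'=\mu_k'\theta_k'$. Define the symmetric matrix $S$ by
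$$
z^TSz=(v^Tz)(\mu'^Tz)-(v'^Tz)(\mu^Tz).
$$
Its rank is at most four, and
$$
R_q^TSR_q=(R_q^T\mu)(R_q^T\mu')\,\{M(R,\mu)\theta-M(R,\mu')\theta'\}_q .
$$
The definition of $\kappa$ therefore gives $\|S\|_\infty\le\varepsilon$. The diagonal entries are $S_{kk}=\mu_k\mu_k'(\theta_k-\theta_k')$, which proves (5). Expanding a general entry gives
$$
2S_{kl}=(\theta_k-\theta_l)(\mu_k\mu_l'-\mu_l\mu_k')+\mu_k\mu_l'(\theta_l-\theta_l')+\mu_l\mu_k'(\theta_k-\theta_k').
$$
Bounding the last two terms by (5) proves (6). ∎

A quantity is *identified* if it has the same value under all laws that satisfy the stated assumptions and give the same distribution of the observed data. Hazards are considered almost everywhere on the set where subjects are at risk.

**Theorem 1.** *Assume (A1) and (A2). Then $R$ is identified, and the following hold.*

*(a) If $R$ is not ambiguous, in particular if $\kappa(R)>0$, then every $F_k$ is identified, and every function $\lambda_k(t\mid x)$ is identified up to a constant factor. All subtype-specific hazard ratios are therefore identified. Under (1), so are $\beta_1,\dots,\beta_K$, provided $\operatorname{cov}(X\mid T\ge t)$ is nonsingular for some $t>0$.*

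*(b) If $\kappa(R)>0$ and $F_1,\dots,F_K$ are not all equal, then the hazards $\lambda_k$, the probabilities $\nu_k$ and the missingness mechanism $\pi$ are identified.*

*Proof.* Take two laws with the same observed distribution, and mark the second with primes. By (4) they have the same $R$. For a measurable set $A$, put $\theta_k=F_k(A)$ and $\theta_k'=F_k'(A)$. By (2), these vectors satisfy (3). If $R$ is not ambiguous then $\theta=\theta'$, so $F_k=F_k'$.

Independent censoring gives
$$
P(\delta=1,Y=k)\,F_k(dt,dx)=\lambda_k(t\mid x)\,P(T\ge t\mid X=x)\,dt\,P(X\in dx). \tag{7}
$$
The factors that follow $\lambda_k$ are observable, so $\lambda_k/\lambda_k'$ is constant. Under (1), $(\beta_k-\beta_k')^TX$ is then almost surely constant among subjects at risk at almost every time. This forces $\beta_k=\beta_k'$ and proves (a).

For (b), choose $A$, $k$ and $l$ with $\theta_k\ne\theta_l$. By (6) with $\varepsilon=0$, we have $\mu_i'/\mu_i=\mu_j'/\mu_j$ whenever $\theta_i\ne\theta_j$. Every $\theta_i$ differs from $\theta_k$ or from $\theta_l$, so all these ratios agree and $\mu=\mu'$. Thus
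$$
P(\delta=1,Q=q,Y=k,W\in dw)=P(\delta=1,Q=q)\,M_{qk}(R,\mu)\,F_k(dw)
$$
is identified. It determines $\nu_k$, it determines $\lambda_k$ through (7), and dividing $h_{qk}$ by its density gives $\pi$. ∎

The conditions on $R$ concern an observable quantity. In the setting of part (b), the observed distribution also determines which of the two scenarios of Nevo et al. (2016), if either, is true.

Assumption (A1) can be weakened so that only one variable is excluded from the law of $Q$.

**Corollary 1.** *Split the coordinates of $W$ as $(Z,V)$. In (A1), allow the positive probabilities $\nu_k(q\mid v)$ to depend arbitrarily on $v$. Suppose that (A2) holds for all $w$, and that the odds ratio matrix $R(v)$ has $\kappa\{R(v)\}>0$ for almost every $v$. Then the law of $Z$ given $(Y,V)$ among cases is identified. If, among cases, $Z$ and $Y$ are also dependent given $V=v$ for almost every $v$, then all hazards $\lambda_k(t\mid x)$ are identified.*

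*Proof.* Apply the preceding argument to the conditional law of $(Z,Q,Y,O)$ given $\delta=1$ and $V=v$. In the second case this identifies the joint law of $(W,Y)$ among cases, and (7) gives the hazards. ∎

For example, take $Z=T$ and $V=X$. Every risk factor may then affect tumor location directly, provided the subtype mix changes with time.

## 4 The number of auxiliary levels

We now determine how rich $Q$ must be. Theorems 2 and 3 are proved in Appendices A and B.

**Theorem 2.**

*(a) Let $K=2$. If $R_{12},\dots,R_{d2}$ take at least three distinct values, then $\kappa(R)>0$. Otherwise $R$ is ambiguous.*

*(b) Let $K\ge3$. If $d\ge4K-6$, then $\kappa(R)>0$ for Lebesgue-almost every odds ratio matrix. If $d\le4K-7$, the ambiguous matrices contain a nonempty open set.*

Ambiguity obstructs inference even if one knows that the Cox model holds and that only one of the two missingness stages is present.

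**Theorem 3.** *Let $R$ be ambiguous and let $X$ be scalar. There are pairs of laws that satisfy (1) with constant baseline hazards, satisfy (A1) with odds ratio matrix $R$, and have the following properties. Under the first law, $\pi>0$ depends only on $q$, so the subtype is MAR. Under the second, $\pi>0$ depends only on $(x,k)$.*

*(a) If $X\in\{0,1\}$, the pair can be chosen with the same observed distribution and different $(\beta_1,\dots,\beta_K)$.*

*(b) For any bounded distribution of $X$ there is $c>0$ such that, for every $n$, the pair can be chosen so that every estimator satisfies*
$$
P\Big(\max_k|\hat\beta_k-\beta_k|\ge cn^{-1/4}\Big)\ge\frac14
$$
*under one of the two laws. The hazards and $\pi$ stay bounded, and bounded away from zero, as $n$ varies.*

Theorems 1(a) and 3(a) give an exact criterion: the hazard ratios are identified for every law with odds ratio matrix $R$ if and only if $R$ is not ambiguous. By Theorem 2, the smallest $d$ for which this holds for almost every $R$ is three when $K=2$, and $4K-6$ when $K\ge3$.

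**Remark 1.** Particular laws can need fewer levels. Suppose $F_1,\dots,F_K$ are linearly independent, $d=K+1$, and any $K$ rows of $R$ are linearly independent. Given a second solution $(\mu',F')$ of (2), the matrices $M(R,\mu)$ and $M(R,\mu')$ have the same column space. Hence $\operatorname{diag}(R_q^T\mu'/R_q^T\mu)\,R=RA$ for some matrix $A$. The $K+1$ rows of $R$ are then left eigenvectors of $A$ in general position, so they share one eigenvalue. It follows that $\mu'=\mu$ and $F'=F$. The larger threshold covers laws with linearly dependent $F_k$, such as a single binary exposure with proportional baseline hazards and $K\ge3$.

**Remark 2.** Neither assumption can simply be dropped, however large $d$ is. Without (A1), and with $\pi<1$, the vector $\mu$ can be perturbed separately at each $w$ without changing the data. This is the non-identification found by Tasche (2022). Without (A2), identification fails even under (1), as shown at the end of Appendix B.

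## 5 Estimation and inference under the Cox model

Fix $\eta>0$, $L<\infty$ and a compact convex set $B\subset\mathbb R^p$. We use the following regularity condition.

**(A3)** $|X|\le L$, every $\beta_k\in B$, $P(T\ge\tau)\ge\eta$, $\operatorname{cov}(X\mid T\ge\tau)\succeq\eta I$, $P(\delta=1,Q=q,Y=k)\ge\eta$ for all $q$ and $k$, and $\kappa(R)\ge\eta$.

This condition does not require the $\beta_k$ to differ. It implies $\mu_k>\eta$, and the estimator uses this bound. In practice, the observable quantity $P(O=1,Y=k\mid\delta=1,Q=1)$ is a lower bound for $\mu_k$.

Define the risk-set mean and the average Cox score among cases at level $q$ by
$$
\bar X(t;b)=\frac{\sum_j\xi_j(t)X_je^{b^TX_j}}{\sum_j\xi_j(t)e^{b^TX_j}},\qquad
\hat U_q(b)=\frac{\sum_i\delta_iI\{Q_i=q\}\{X_i-\bar X(T_i;b)\}}{\sum_i\delta_iI\{Q_i=q\}},
$$
with $0/0=0$. These statistics use all cases, subtyped or not. By (2), the limit of $\hat U_q(b)$ is a mixture of the $K$ subtype-specific mean scores, and the $k$th of those vanishes at $b=\beta_k$.

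Let $\hat R$ be any estimator of $R$ with values in the odds ratio matrices. Put
$$
\hat\Psi_q(b,\mu',v')=(\hat R_q^T\mu')\,\hat U_q(b)-\sum_{l=1}^K\hat R_{ql}v_l',\qquad
D_k(b)=\min_{\mu',v'}\Big\{\sum_{q=1}^d|\hat\Psi_q(b,\mu',v')|^2\Big\}^{1/2}.
$$
The minimum is over probability vectors $\mu'$ with entries at least $\eta$, and over $v_1',\dots,v_K'\in\mathbb R^p$ with $v_k'=0$. For fixed $b$ it is a convex least squares problem. We define $\hat\beta_k$ as a minimizer of $D_k$ over $B$.

**Theorem 4.** *Assume (1), (A1) and (A3). Let $r_n=\|\hat R-R\|_\infty$ and $\Delta=\max_{k,l}|\beta_k-\beta_l|$.*

*(a) There are constants $c_0,C_0>0$, depending only on $(K,d,p,\eta,L,B)$, and a random variable $e_n\ge0$ with $Ee_n\le C_0n^{-1/2}$, such that*
$$
\max_k|\hat\beta_k-\beta_k|\le C_0\,(e_n+\Delta\,r_n)\qquad\text{on the event }\{r_n\le c_0\}.
$$

*(b) Suppose that $\Delta>0$, every $\beta_k$ is interior to $B$, and $\hat R$ is asymptotically linear. Then $(\hat\beta_1,\dots,\hat\beta_K)$ is asymptotically linear. In particular, the vectors $\sqrt n(\hat\beta_k-\beta_k)$ are jointly asymptotically normal with mean zero.*

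Appendix C gives the proof and the expansion that determines the sandwich covariance. Theorem 4 does not use (A2), so part (a) is also a sensitivity bound. If a departure from (A2) makes $\hat R$ converge to $R^*$ with $\|R^*-R\|_\infty<c_0$, the asymptotic error is at most $C_0\Delta\|R^*-R\|_\infty$. It is zero when there is no heterogeneity.

It remains to estimate $R$ under (A2). Suppose that $W$ has $m$ continuous coordinates, including time. Let $\mathcal W_0$ be a rectangle in these coordinates, crossed with finitely many values of the discrete ones. Cut every side of the rectangle into the same number of equal pieces, and cross the result with the discrete values to obtain $J$ cells.

Let $n_{jqk}$ count the subtyped cases in cell $j$ with $(Q,Y)=(q,k)$. For $q,k\ge2$ we use an unweighted version of the estimator of Mantel and Haenszel (1959),
$$
\hat R_{qk}=\frac{\sum_jn_{jqk}\,n_{j11}}{\sum_jn_{jq1}\,n_{j1k}}, \tag{8}
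$$
set to one if either sum is zero.

**Proposition 1.** *Assume (A1) and (A2). Suppose that the $h_{qk}$, taken as densities with respect to the uniform law on $\mathcal W_0$, are bounded and bounded away from zero. Suppose also that, in the continuous coordinates, the ratios $h_{q1}/h_{11}$ are Hölder of order $s_1\in[0,1]$ and the ratios $h_{1k}/h_{11}$ are Hölder of order $s_2\in[0,1]$. Order zero imposes no condition. Put $s=s_1+s_2$. If $J=o(n^2)$, then*
$$
r_n=O_P\big(n^{-1/2}+J^{1/2}/n+J^{-s/m}\big),
$$
*uniformly over laws with given bounds and Hölder constants. If $s>m/2$ and $n^{m/(2s)}\ll J\ll n$, then $\hat R$ is asymptotically linear.*

The proof is in Appendix D. Combining the two results, if $s\ge m/2$ and $J\asymp n$, then
$$
\max_k|\hat\beta_k-\beta_k|=O_P(n^{-1/2})
$$
uniformly over all laws that satisfy (1), (A1)–(A3) and the conditions of Proposition 1. This includes $\Delta=0$ and every sequence $\Delta\to0$, in contrast with Theorem 3(b).

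With discrete risk factors, $m=1$. The smoothness condition for this rate then holds if $\pi_1(w,q)/\pi_1(w,1)$ is Hölder of order $1/2$ in time. Neither $\pi_2$ nor the baseline hazards need be smooth.

## 6 A colorectal cancer example

We illustrate the identification with hypothetical population values. Let the two subtypes be microsatellite stable and unstable, let $X$ be a binary exposure, and let $q=1,2,3$ denote the rectum, distal colon and proximal colon.

At a given time, let $\omega$ be the odds of subtype 2 among unexposed rectal cases. Let $H_q$ be the hazard ratio for cancer at location $q$, which is estimable without subtype data. Under (1) and (A1),
$$
H_q=\frac{e^{\beta_1}+\omega R_{q2}\,e^{\beta_2}}{1+\omega R_{q2}}. \tag{9}
$$
So $H_q$ is a fractional linear function of $R_{q2}$, and the subtype-specific hazard ratios are its values at zero and at infinity. Three points determine such a function. If the three $H_q$ are equal, then (9) does not determine $\omega$, but both hazard ratios equal the common value.

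Suppose the subtyped cases give odds ratios $(1,3,9)$ and the full cohort gives $(H_1,H_2,H_3)=(1.10,1.25,1.50)$. After clearing denominators, (9) is linear in $(\omega,e^{\beta_1},\omega e^{\beta_2})$. Its unique solution is the first row below.

| $\omega$ | $e^{\beta_1}$ | $e^{\beta_2}$ | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|---|---|
| 1/9 | 1.0 | 2.0 | 1.10 | 1.25 | 1.50 |
| 1/3 | 0.9 | 1.7 | 1.10 | 1.30 | 1.50 |

The second row fits the rectal and proximal hazard ratios equally well, and it makes the exposure protective for subtype 1. Only the distal colon separates the two rows.

## 7 Discussion

Under (A1), an auxiliary case covariate can be a cause of missingness and still correct for selection on the subtype. For two subtypes this requires three levels with distinct subtype odds, which is a reason not to dichotomize such a covariate. The subtyped cases enter our estimator only through $\hat R$. The odds ratios may therefore come from an external tumor series with different subtype frequencies, provided it shares the cohort's odds ratios.

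The weaker missingness assumption has a cost in precision. The constant in Lemma 1 grows as $\kappa(R)$ decreases, and in Section 6 the data must distinguish a hazard ratio of 1.25 from one of 1.30. The method is thus best suited to large studies with a strongly informative auxiliary covariate. We have not examined its finite-sample performance. We also do not claim semiparametric efficiency, or a normal limit when $\Delta=0$.

Assumptions (A1) and (A2) remain substantive, but they have observable consequences. By (4), the odds ratios among subtyped cases must be constant over $\mathcal W_0$. By (2), the laws $G_1,\dots,G_d$ must span a space of dimension at most $K$. Estimation under the weaker exclusion of Corollary 1, with continuous $V$, is left open.

## Appendix A: Proof of Theorem 2

**Part (a).** For $K=2$ we have $R_q^TSR_q=S_{11}+2S_{12}R_{q2}+S_{22}R_{q2}^2$. If this vanishes at three distinct values of $R_{q2}$, then $S=0$. Compactness gives $\kappa(R)>0$.

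If $R_{q2}$ takes one value, then $M(R,\mu)$ has rank one, and (3) holds with $\mu'=\mu$ and $\theta-\theta'$ in its kernel.

If it takes two values, let $\tilde M(\mu)$ be the invertible $2\times2$ matrix formed by the two distinct rows of $M(R,\mu)$. Take any $\mu'\ne\mu$, and put $\theta=(0,1)^T$ and $\theta'=\tilde M(\mu')^{-1}\tilde M(\mu)\theta$. Then (3) holds. If $\theta'=\theta$, the first row of (3) would give $\mu_2=\mu_2'$. So $\theta'\ne\theta$, and $R$ is ambiguous.

**Part (b).** We work with arbitrary positive $d\times K$ matrices $Z$ with rows $Z_q$. For $\phi=(u,u',v,v')\in\mathbb R^{4K}$, write
$$
g_\phi(z)=(v^Tz)(u'^Tz)-(v'^Tz)(u^Tz).
$$
Call $Z$ ambiguous if some $g_\phi$ with positive $u$ and $u'$ vanishes on all its rows and has $v_k/u_k\ne v_k'/u_k'$ for some $k$. For an odds ratio matrix this is (3), with $\mu\propto u$, $\mu'\propto u'$, $\theta_k=v_k/u_k$ and $\theta_k'=v_k'/u_k'$.

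Both ambiguity and the property $\kappa=0$ are invariant under positive rescaling of rows and columns. The map that sends $Z$ to its odds ratio matrix, together with its first row and column, is a diffeomorphism. It therefore suffices to prove both claims for $Z$.

*Sufficiency.* We use a dimension count familiar from phase retrieval (Balan, Casazza and Edidin, 2006). For $K\ge3$, the symmetric matrices of rank at most four form a semialgebraic cone of dimension $4K-6$. Those with $\|S\|_\infty=1$ form a set of dimension $4K-7$. For each such $S$, the zero set of $z^TSz$ has dimension at most $K-1$.

The pairs $(S,Z)$ with $Z_q^TSZ_q=0$ for all $q$ thus form a semialgebraic set of dimension at most $4K-7+d(K-1)$. This is less than $dK$ when $d\ge4K-6$. Projection does not increase dimension, so $\{Z:\kappa(Z)=0\}$ is a null set. See Bochnak, Coste and Roy (1998) for these facts on dimension.

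*Necessity.* Put $y_i=z_i+\sum_kz_k$ for $i=1,\dots,K$. These are linear coordinates on $\mathbb R^K$ with positive coefficients. When $K=3$, also set $y_4=y_3$. Choose $\phi_0$ so that
$$
v^Tz=y_1,\quad u'^Tz=y_2,\quad v'^Tz=y_3,\quad u^Tz=y_4 .
$$
Then $g:=g_{\phi_0}=y_1y_2-y_3y_4$ is irreducible and vanishes at $(1,\dots,1)$. Also $v_1/u_1=2$ and $v_1'/u_1'=1$.

The derivative of $\phi\mapsto g_\phi$ at $\phi_0$ has image
$$
\mathcal T=\Big\{\textstyle\sum_{i=1}^4y_i\ell_i:\ \ell_1,\dots,\ell_4\text{ linear forms}\Big\}.
$$
Counting monomials in the coordinates $y$ gives $\dim\mathcal T=4K-6$, including when $K=3$.

Let $\mathcal V$ be the zero set of $g$ in the open positive orthant, and suppose that $f\in\mathcal T$ vanishes on $\mathcal V$. Dividing by $g$ as a polynomial in $y_2$ gives $y_1^2f=gf_1+f_2$, where $f_2$ does not involve $y_2$. Near $(1,\dots,1)$, the set $\mathcal V$ is the graph $y_2=y_3y_4/y_1$ over an open set of the other coordinates. So $f_2$ vanishes on an open set, and $f_2=0$. By irreducibility, $f$ is a scalar multiple of $g$.

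The restrictions of $\mathcal T$ to $\mathcal V$ therefore form a space of dimension $4K-7$. If $d\le4K-7$, we can choose $Z_1^0,\dots,Z_d^0\in\mathcal V$ whose evaluation functionals on $\mathcal T$ are linearly independent. The map $(\phi,Z)\mapsto\{g_\phi(Z_q)\}_{q\le d}$ vanishes at $(\phi_0,Z^0)$, and its derivative in $\phi$ is onto there.

By the implicit function theorem, every $Z$ near $Z^0$ has a zero $\phi$ near $\phi_0$. For this $\phi$, the vectors $u$ and $u'$ remain positive and $v_1/u_1\ne v_1'/u_1'$. So every $Z$ near $Z^0$ is ambiguous. ∎

## Appendix B: Proof of Theorem 3

Take $\mu,\mu',\theta,\theta'$ as in (3), and write $M=M(R,\mu)$ and $M'=M(R,\mu')$. Let $C=\tau$. Under the two laws, let the hazards of a case with $(Q,Y)=(q,k)$ be
$$
M_{qk}e^{\beta_kx}\qquad\text{and}\qquad M_{qk}'e^{\beta_k'x}.
$$
The first law satisfies (1) and (A1) with $\lambda_{0k}=\sum_qM_{qk}$ and $\nu_k(q)=M_{qk}/\lambda_{0k}$, and its odds ratio matrix is $R$. The same holds for the second.

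Let the observation probabilities be
$$
\pi(q)=\gamma\,\frac{R_q^T\mu}{R_q^T\mu'},\qquad \pi'(x,k)=\gamma\,\frac{\mu_k}{\mu_k'}\,e^{(\beta_k-\beta_k')x}.
$$
Here $\gamma>0$ is fixed so that both are at most $1/2$ for all coefficients in $[-1,1]$. Under both laws, the hazard of a subtyped case with $(Q,Y)=(q,k)$ equals $\gamma R_{qk}\mu_ke^{\beta_kx}/(R_q^T\mu')$. The observed distributions can therefore differ only through the total hazard at each level $q$.

**Part (a).** For small $\varepsilon>0$, take $e^{\beta_k}=1+\varepsilon\theta_k$ and $e^{\beta_k'}=1+\varepsilon\theta_k'$. At $x=0$ both total hazards equal one. At $x=1$ they equal $1+\varepsilon(M\theta)_q$ and $1+\varepsilon(M'\theta')_q$, which agree by (3). The observed distributions coincide, while $\beta\ne\beta'$.

**Part (b).** Take $\beta=\varepsilon\theta$ and $\beta'=\varepsilon\theta'$. By (3), both total hazards equal $1+\varepsilon x(M\theta)_q+O(\varepsilon^2)$. The hazards $a_q(x)$ and $a_q'(x)$ of a case at level $q$ with missing subtype are thus bounded away from zero and differ by $O(\varepsilon^2)$.

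The Kullback–Leibler divergence between the observed distributions of one subject is
$$
E\Big[T\sum_q\Big\{a_q\log\frac{a_q}{a_q'}-a_q+a_q'\Big\}(X)\Big]\le\tau\,E\sum_q\frac{(a_q-a_q')^2}{a_q'}(X)=O(\varepsilon^4).
$$
Let $\varepsilon$ be a small multiple of $n^{-1/4}$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation, so every test between them has an error probability of at least $1/4$. Applying this to the test that selects the parameter nearer to $\hat\beta$ shows that, under one of the laws, the estimation error is at least $\varepsilon\|\theta-\theta'\|_\infty/2$ with probability at least $1/4$. ∎

**The last claim of Remark 2.** Let $M$ be any positive $d\times K$ matrix with unit row sums, and let $\theta$ be nonconstant. Choose an invertible stochastic matrix $A$ with $A\theta\ne\theta$, and put $M'=MA$ and $\theta'=A^{-1}\theta$. The construction in part (a) gives two laws that satisfy (1) and (A1), with equal total hazards and different coefficients. If $\pi$ is unrestricted, we may set every hazard of a subtyped case to the same small constant under both laws. The observed distributions then coincide.

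## Appendix C: Proof of Theorem 4

In Steps 1–3, $c$ and $C$ denote positive constants that depend only on $(K,d,p,\eta,L,B)$. Define
$$
s^{(0)}(t;b)=E\{\xi(t)e^{b^TX}\},\qquad s^{(1)}(t;b)=E\{\xi(t)Xe^{b^TX}\},\qquad \bar x=s^{(1)}/s^{(0)},
$$
$$
\theta_l(b)=\int\{x-\bar x(t;b)\}\,F_l(dt,dx),\qquad U_q(b)=\int\{x-\bar x(t;b)\}\,G_q(dt,dx).
$$
By (2), $U_q(b)=\sum_lM_{ql}(R,\mu)\theta_l(b)$. By (A3), $s^{(0)}\ge c$ and $\eta^2\le R_{ql}\le\eta^{-2}$.

**Step 1: the subtype-specific scores.** By (1) and (7), $E(X\mid\delta=1,Y=l,T=t)=\bar x(t;\beta_l)$. Hence
$$
\theta_l(b)=\int\{\bar x(t;\beta_l)-\bar x(t;b)\}\,dF_l .
$$
The derivative of $\bar x(t;b)$ in $b$ is the covariance of $X$ under the law with density $\xi(t)e^{b^TX}/s^{(0)}(t;b)$. That law is at least $c$ times the conditional law given $T\ge\tau$, so the covariance lies between $cI$ and $L^2I$. Integrating along segments in $B$ shows that $\theta_l$ is Lipschitz and that $(\beta_l-b)^T\theta_l(b)\ge c|b-\beta_l|^2$. Thus
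$$
c|b-\beta_l|\le|\theta_l(b)|\le C|b-\beta_l|,\qquad b\in B. \tag{10}
$$

**Step 2: sampling error.** Put $e_n=\max_q\sup_{b\in B}|\hat U_q(b)-U_q(b)|$. Consider the entries of
$$
\xi(t)e^{b^TX}(1,X,XX^T)\qquad\text{and}\qquad\delta I\{Q=q\}\,(1,\,X-\bar x(T;b)),
$$
indexed by $t\le\tau$ and $b\in B$. Each is an indicator from a VC class times a bounded function that is Lipschitz in $b$. These classes therefore have polynomial uniform covering numbers. For a bounded class with this property, the expected supremum of the centered empirical mean is at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

Writing $S^{(0)}$ and $S^{(1)}$ for the empirical versions of $s^{(0)}$ and $s^{(1)}$, we have
$$
\bar X-\bar x=\frac{(S^{(1)}-s^{(1)})-\bar X\,(S^{(0)}-s^{(0)})}{s^{(0)}},\qquad|\bar X|\le L. \tag{11}
$$
So $E\sup_{t,b}|\bar X-\bar x|\le Cn^{-1/2}$. The same identity applies to the bounded ratio $\hat U_q$, whose population denominator is at least $\eta$. It gives $Ee_n\le Cn^{-1/2}$.

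**Step 3: part (a).** The function $\kappa$ is Lipschitz on bounded sets, being a minimum of uniformly Lipschitz functions. For small $c_0$, on the event $\{r_n\le c_0\}$, we therefore have $\kappa(\hat R)\ge\eta/2$, $c\le\hat R_{ql}\le C$ and $\|M(\hat R,\mu)-M(R,\mu)\|_\infty\le Cr_n$.

Fix $k$. By (10), $|\theta_l(b)|\le C(|b-\beta_k|+\Delta)$ for every $l$. Hence
$$
\Big|\hat U_q(b)-\sum_lM_{ql}(\hat R,\mu)\theta_l(b)\Big|\le e_n+Cr_n(|b-\beta_k|+\Delta). \tag{12}
$$
The choice $\mu'=\mu$, $v_l'=\mu_l\theta_l(\beta_k)$ is feasible, because $\theta_k(\beta_k)=0$. With (12), it gives
$$
D_k(\beta_k)\le C(e_n+\Delta r_n). \tag{13}
$$

Now take any $b\in B$. Let $(\mu',v')$ attain $D_k(b)$, and put $\theta_l'=v_l'/\mu_l'$. Dividing $\hat\Psi_q$ by $\hat R_q^T\mu'$ gives
$$
\Big|\hat U_q(b)-\sum_lM_{ql}(\hat R,\mu')\theta_l'\Big|\le CD_k(b).
$$
Combine this with (12), and apply (5) with the matrix $\hat R$ to each of the $p$ coordinates. We obtain
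$$
\max_l|\theta_l(b)-\theta_l'|\le C\{D_k(b)+e_n+r_n(|b-\beta_k|+\Delta)\}. \tag{14}
$$
Since $\theta_k'=0$, (10) shows that the left side is at least $c|b-\beta_k|$. For small $c_0$ the term $Cr_n|b-\beta_k|$ can be absorbed, which leaves
$$
|b-\beta_k|\le C\{D_k(b)+e_n+\Delta r_n\}.
$$
Taking $b=\hat\beta_k$, and using $D_k(\hat\beta_k)\le D_k(\beta_k)$ and (13), proves (a).

**Step 4: a nonsingular derivative when $\Delta>0$.** Constants may now depend on the law. Let $\vartheta$ collect the free coordinates of $(b,\mu',v')$. Let $\vartheta_0$ correspond to $(\beta_k,\mu,v)$, where $v_l=\mu_l\theta_l(\beta_k)$. It is an interior point of the feasible set. Define $\Psi$ like $\hat\Psi$, with $R$ and $U_q$ in place of their estimates, so that $\Psi(\vartheta_0)=0$. We claim that, for all feasible $\vartheta$,
$$
|\vartheta-\vartheta_0|\le C|\Psi(\vartheta)|. \tag{15}
$$

The argument for (14), with no estimation error, bounds $|b-\beta_k|$ and every $|\theta_l'-\theta_l(\beta_k)|$ by $C|\Psi(\vartheta)|$. Since $U_q$ is Lipschitz, the same bound holds for the difference between $\sum_lM_{ql}(R,\mu)\theta_l(\beta_k)$ and $\sum_lM_{ql}(R,\mu')\theta_l'$.

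Because $\Delta>0$, some $l$ has $\beta_l\ne\beta_k$, and then $\theta_l(\beta_k)\ne0=\theta_k(\beta_k)$ by (10). Every $\theta_i(\beta_k)$ differs from one of these two vectors. By (6), all the ratios $\mu_i'/\mu_i$ are therefore within $C|\Psi(\vartheta)|$ of one another. Their $\mu$-weighted mean is one, so $|\mu'-\mu|\le C|\Psi(\vartheta)|$. The bound for $v_l'=\mu_l'\theta_l'$ follows, which proves (15). In particular, $\Gamma=\partial\Psi(\vartheta_0)/\partial\vartheta$ has full column rank.

**Step 5: part (b).** Let $\hat\vartheta$ be a joint minimizer of $|\hat\Psi|$ whose $b$-component is $\hat\beta_k$. It is bounded in probability by (13) and (14). Hence
$$
|\Psi(\hat\vartheta)|\le|\hat\Psi(\vartheta_0)|+O_P(n^{-1/2})=O_P(n^{-1/2}),
$$
and (15) gives $\hat\vartheta-\vartheta_0=O_P(n^{-1/2})$.

The derivative of $\hat U_q$ is minus an average of risk-set covariance matrices. It converges uniformly to the continuous derivative of $U_q$, by the argument of Step 2. Expanding the first-order condition for the minimum now gives
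$$
\hat\vartheta-\vartheta_0=-(\Gamma^T\Gamma)^{-1}\Gamma^T\hat\Psi(\vartheta_0)+o_P(n^{-1/2}),
$$
where
$$
\hat\Psi_q(\vartheta_0)=(R_q^T\mu)\{\hat U_q(\beta_k)-U_q(\beta_k)\}+\sum_l(\hat R_{ql}-R_{ql})\{\mu_lU_q(\beta_k)-v_l\}+o_P(n^{-1/2}).
$$

Finally, let $N_q(t)=P(T\le t,\delta=1,Q=q)$. As in Lin and Wei (1989), $\hat U_q(b)$ is asymptotically linear with influence function
$$
\frac1{N_q(\tau)}\Big[\delta I\{Q=q\}\{X-\bar x(T;b)-U_q(b)\}-\int_0^\tau\frac{\xi(t)e^{b^TX}\{X-\bar x(t;b)\}}{s^{(0)}(t;b)}\,dN_q(t)\Big].
$$
To verify this, replace $\bar X$ by $\bar x$ on the right of (11), at a uniform cost of $O_P(n^{-1})$. Then replace the empirical version of $N_q$ by $N_q$. The second error is a degenerate V-statistic with a bounded kernel, so it is also $O_P(n^{-1})$.

Thus every $\hat\beta_k$ is asymptotically linear, and the central limit theorem gives joint normality. ∎

## Appendix D: Proof of Proposition 1

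Fix $q,k\ge2$. Multiply the numerator and denominator of (8) by $J/\{n(n-1)\}$, and call the results $V^+$ and $V^-$. Each is a U-statistic of order two, because the two counts in each product refer to different subjects.

Each cell has uniform probability $1/J$. Each kernel therefore has second moment $O(J)$, and its conditional mean given one argument is bounded. By the Hoeffding decomposition, the linear parts are $O_P(n^{-1/2})$ and the degenerate parts are $O_P(J^{1/2}/n)$.

Writing $\int_j$ for integration over cell $j$, we have
$$
EV^+=J\sum_j\int_jh_{qk}\int_jh_{11},\qquad EV^-=J\sum_j\int_jh_{q1}\int_jh_{1k}.
$$
Both are bounded away from zero. Put $f=h_{q1}/h_{11}$ and $g=h_{1k}/h_{11}$. By (4), $h_{qk}=R_{qk}\,fg\,h_{11}$, so
$$
E(V^+-R_{qk}V^-)=\frac{JR_{qk}}2\sum_j\int_j\!\int_j\{f(w)-f(w')\}\{g(w)-g(w')\}\,h_{11}(w)h_{11}(w')\,dw\,dw'.
$$
The bias is a product of two increments, as in the second-order estimators of Robins et al. (2008). The cells have diameter $O(J^{-1/m})$, so it is $O(J^{-s/m})$. With probability tending to one, $\hat R_{qk}-R_{qk}=(V^+-R_{qk}V^-)/V^-$. The stated rate follows, uniformly, from Chebyshev's inequality.

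If $n^{m/(2s)}\ll J\ll n$, the bias and the degenerate parts are $o_P(n^{-1/2})$. The linear parts involve the cell averages of the functions $h$, which converge to those functions in $L^2$ as the cells shrink. Let $I_{qk}$ indicate a subtyped case with $W\in\mathcal W_0$ and $(Q,Y)=(q,k)$. Then $\hat R_{qk}$ is asymptotically linear with influence function
$$
\frac{I_{qk}h_{11}(W)+I_{11}h_{qk}(W)-R_{qk}\{I_{q1}h_{1k}(W)+I_{1k}h_{q1}(W)\}}{\int_{\mathcal W_0}h_{q1}h_{1k}},
$$
which has mean zero by (4). ∎

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2020). Semiparametric regression and risk prediction with competing risks data under missing cause of failure. *Lifetime Data Analysis* 26, 659–684.

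Bakoyannis, G. et al. (2025). Robustness intervals for competing risks analysis with causes of failure missing not at random. arXiv:2511.20980.

Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Applied and Computational Harmonic Analysis* 20, 345–356.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Gao, G. and Tsiatis, A. A. (2005). Semiparametric estimators for the regression coefficients in the linear transformation competing risks model with missing cause of failure. *Biometrika* 92, 875–891.

Goetghebeur, E. and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. *Biometrika* 82, 821–833.

He, H., Yang, Y. and Wang, H. (2022). Domain adaptation with factorizable joint shift. arXiv preprint.

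Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica* 69, 1645–1659.

Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics* 36, 167–171.

Kleinbaum, D. G., Morgenstern, H. and Kupper, L. L. (1981). Selection bias in epidemiologic studies. *American Journal of Epidemiology* 113, 452–463.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association* 84, 1074–1078.

Lu, K. and Tsiatis, A. A. (2001). Multiple imputation methods for estimating regression coefficients in the competing risks model with missing cause of failure. *Biometrics* 57, 1191–1197.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22, 719–748.

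Miao, W. et al. (2015). Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. arXiv:1509.02556.

Moreno-Betancur, M., Rey, G. and Latouche, A. (2015). Direct likelihood inference and sensitivity analysis for competing risks regression with missing causes of failure. *Biometrics* 71, 498–507.

Nevo, D., Nishihara, R., Ogino, S. and Wang, M. (2016). The competing risks Cox model with and without auxiliary case covariates under weaker or no missing-at-random cause of failure. arXiv:1607.08882.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Tasche, D. (2022). Factorizable joint shift in multinomial classification. *Machine Learning and Knowledge Extraction* 4, 779–802.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
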